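\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar P}

\title{A globally convergent inexact FEAST algorithm using random feedback of the linear system residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative FEAST algorithm (IFEAST) computes the eigenvalues inside a contour by solving shifted linear systems inexactly. An inexact solve can erase an eigenvector whose component in the current iterate is below the solver tolerance, and from a random start in dimension $n$ that component is of order $n^{-1/2}$. We show that single-vector IFEAST with MINRES can stall for order $n$ iterations for this reason. We then show that the obstacle disappears when random combinations of the linear system residuals are fed back into the iteration. For a simple eigenvalue of a Hermitian matrix, one added term gives almost sure linear convergence from every start that is not orthogonal to the eigenvector, provided that exact FEAST converges and the tolerance parameter is below a threshold independent of the start. Our main result concerns a block algorithm with locking. It applies to any matrix, to any pencil with nonsingular $B$, and to any solver that reduces residuals by a fixed factor $\alpha$. We assume that the quadrature approximates the spectral projector to within $\alpha$, and that $\alpha$ is polynomially small in the block size, the number and inverse spacing of the nodes, and the resolvent norms there. From a random start the algorithm then finds the whole invariant subspace to accuracy $\epsilon$, with probability $1-\delta$, in $O(1+\log(n/(\epsilon\delta))/\log(1/\alpha))$ iterations. Up to an absolute constant, this is the bound for FEAST with exact solves. All results are in exact arithmetic.
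\end{abstract}

\noindent\textbf{Key words.} FEAST, contour integration, inexact inverse iteration, global convergence, randomized algorithm, generalized eigenvalue problem

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 65F10, 68W20

\section{Introduction}

Many algorithms for large eigenvalue problems spend most of their time solving shifted linear systems. When the shifted matrices cannot be factored, these systems are solved iteratively, and one has to decide how accurately to solve them. For the final stage of the computation the answer is well understood. Once a good approximation to the wanted invariant subspace is available, it is enough to reduce the residual of a suitable initial guess by a fixed factor.

The initial stage is different. A random unit vector in $\C^n$ has a component of order $n^{-1/2}$ along a given eigenvector. A solver that is allowed a relative residual of $10^{-2}$ is free to ignore so small a component, and the eigenvector may then never be found. The usual safeguard in the theory is a tolerance below the size of this component. Such a tolerance depends on the dimension and on the starting vectors. Practical methods, such as the IFEAST algorithm of Gavin and Polizzi \cite{GP}, use much looser tolerances from the first iteration onward.

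In this paper we show that a tolerance independent of the start does suffice, provided that the residuals of the linear systems are kept. Any part of an eigenvector that the solver leaves out of the solution remains in the residual. Since the residual is a short vector, that part is now relatively large. Either the solution or the residual is therefore richer in the eigenvector than the right hand side was. We cannot tell which, but a random combination does almost as well as the better of the two.

For a single vector this gives a one-term modification of IFEAST (Theorem~\ref{thm:single}). For several eigenvalues the argument breaks down, because a solver can remove a direction of the invariant subspace from the solution and the residual at once. Our main result, Theorem~\ref{thm:main}, overcomes this with locking and an estimate that runs backward through the iterations. It requires an accurate quadrature and a tolerance that is small in terms of the block size, the nodes and the resolvent at the nodes. It makes no assumption about symmetry, diagonalizability, the norm of the matrix, or the workings of the solver.

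\subsection{The IFEAST Algorithm}

Let $A\in\C^{n\times n}$, and let $P$ be the spectral projector for the $m$ eigenvalues inside a contour, counted with algebraic multiplicity. FEAST \cite{Polizzi,TP} is subspace iteration, with block size $m_0$, for a quadrature approximation to $P$:
\begin{equation}
F=\hat\rho(A)=\sum_{k=1}^{n_c}F_k,\qquad F_k=\omega_k(z_kI-A)^{-1}.
\end{equation}
The nodes $z_k$ are distinct and are not eigenvalues. We shift and scale the problem so that
\begin{equation}\label{eq:scale}
|z_k|\le 1,\qquad \sum_k|\omega_k|\le 1,
\end{equation}
which holds for the trapezoidal rule on the unit circle. Norms are Euclidean or spectral unless marked otherwise.

Given a block $X$, an inexact solver returns approximations $Y_k(X)$ to $(z_kI-A)^{-1}X$. We denote the residuals and the filtered block by
\[
S_k(X)=X-(z_kI-A)Y_k(X),\qquad Q(X)=\sum_k\omega_kY_k(X).
\]
Whatever the solver does, these satisfy
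\begin{equation}\label{eq:identity}
F_kX=\omega_kY_k(X)+F_kS_k(X),\qquad FX=Q(X)+\sum_kF_kS_k(X).
\end{equation}
IFEAST replaces $X$ by the Ritz vectors in the range of $Q(X)$. It stops each solve when the residual is at most $\alpha$ times the current eigenvector residual. For a single unit vector $x$ the rule is
\begin{equation}\label{eq:rule}
\|S_k(x)\|\le\alpha\,\|Ax-(x^*Ax)x\|.
\end{equation}

By a \emph{solver} we mean any procedure that meets the stated residual bound. It may be nonlinear or randomized, it may change its preconditioner at every call, and it may know $A$, $P$ and all earlier iterates. It does not see the random numbers that the eigenvalue algorithm will draw later. A \emph{Gaussian} number or matrix has independent standard complex normal entries, with $\E|g|^2=1$.

\subsection{Challenges for IFEAST}

The analysis in \cite{GP} writes a vector of the search space as $x_j+w_j$, where $x_j$ is a wanted eigenvector and $w_j$ lies in the unwanted invariant subspace. It shows that one inexact step shortens $w_j$. After that step, however, the error also has a component along $x_j$. If $\|w_j\|$ is large, this component can cancel $x_j$, so the estimate cannot be iterated from a poor start. Section~\ref{sec:minres} shows that this happens with MINRES, on a matrix with three distinct eigenvalues.

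A second challenge is raised in \cite{GP} itself. The number of inner iterations stays bounded there because of a special property of unpreconditioned Krylov solvers. That property is lost with most preconditioners, and it is lost for the generalized problem $Ax=\lambda Bx$. We therefore want an algorithm that asks only for a fixed relative reduction of the residual, from the first iteration to the last.

\subsection{Prior Work: Inexact Inverse Iterations and Noisy Power Methods}

Convergence results for inexact inverse iteration and inexact subspace iteration include \cite{LLL,GY,BGS,RSS}. Results of this type need either a good start or errors that are small compared with the wanted component. For random starts, the noisy power method of Hardt and Price \cite{HP} requires the errors along the wanted eigenvectors to be of order $n^{-1/2}$. Garber et al.\ \cite{Garber} use solves of constant accuracy after a warm start, but their initial phase uses an accuracy that is polynomially small in $n$. Preconditioned inverse iteration is analyzed in \cite{KN,AKSV} under conditions on the starting vector. If the solver is one fixed linear operator with small error, the difficulty does not arise, since one can apply the power method to the perturbed filter. Krylov solvers are not of this form.

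Several of our ingredients are standard. The initial guess in the final stage of Algorithm~\ref{alg:block} is that of residual inverse iteration \cite{Neumaier}. It was brought into FEAST in \cite{GMP}; see also \cite{GY} and the recent convergence theory in \cite{KLRSS}. We claim no novelty for that stage. Locking \cite{Saad} and Gaussian compression \cite{HMT} are classical. Adaptive multigrid methods \cite{Brezina} rest on the related observation that what a solver fails to remove reveals the troublesome modes. The contributions here are the random feedback of the residuals and the proof that it gives global convergence with an arbitrary solver.

\section{IFEAST with Residual Feedback}

We state the algorithms and their convergence properties in this section. The two theorems are proved in Appendix~\ref{app}.

\subsection{Convergence for a Single Vector}

Let $x$ be the current unit vector. We solve the shifted systems to the tolerance \eqref{eq:rule}, then draw Gaussian numbers $g_1,\dots,g_{n_c}$, and form
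\begin{equation}\label{eq:feedback}
x^+=Q(x)+\tau\sum_{k}|\omega_k|^{1/2}g_k\,S_k(x).
\end{equation}
The next iterate is $x^+/\|x^+\|$. The choice $\tau=0$ gives IFEAST.

\begin{theorem}\label{thm:single}
Let $A$ be Hermitian, with a simple eigenvalue $\lambda$ and unit eigenvector $u$. Let $\gamma_1=|\hat\rho(\lambda)|>0$, let $\gamma_2$ be the largest value of $|\hat\rho|$ at the other eigenvalues, and let $\kappa=\max_k\|(z_kI-A)^{-1}\|$. For $\tau>0$ put
\begin{equation}\label{eq:q}
q=\Bigl(1+\frac{2\kappa}{\tau}\Bigr)\frac{\gamma_2+\alpha(\kappa+\tau)\|A-\lambda I\|}{\gamma_1}.
\end{equation}
Let $\theta_t$ be the angle between $u$ and the $t$th iterate of \eqref{eq:feedback}. For every solver satisfying \eqref{eq:rule} and every start with $\theta_0<\pi/2$,
\[
\E\log\tan\theta_t\le\log\tan\theta_0+t\log q,
\qquad
\limsup_{t\to\infty}\,(\tan\theta_t)^{1/t}\le q\quad\text{almost surely}.
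\]
\end{theorem}

With $\tau=\alpha^{-1/2}$, the factor $q$ tends to the exact FEAST factor $\gamma_2/\gamma_1$ as $\alpha\to0$. If $\gamma_2<\gamma_1$, the iteration therefore converges for all $\alpha$ below a threshold that does not involve $\theta_0$. The case $n_c=1$ is inexact inverse iteration.

\subsection{Convergence to the Whole Invariant Subspace}

Theorem~\ref{thm:single} uses the fact that $u^*y$ and $u^*s$ determine $u^*b$ when $s=b-(zI-A)y$. Suppose instead that $v$ lies in the wanted left invariant subspace but is not an eigenvector. Then $v^*y=0$ and $v^*s=0$ are independent linear conditions on $y$. If the wanted part of $b$ is small enough, a solver can satisfy both within its tolerance. The rank of the wanted part of a block can thus drop in spite of feedback.

A direction lost in this way can still be reached by applying functions of $A$ to the directions that remain. Algorithm~\ref{alg:block} recovers it by solving with the locked vectors as right hand sides, and feeding back those solutions and residuals as well. Every solve, for each column $b$, has the same relative tolerance:
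\begin{equation}\label{eq:tol}
\|b-(z_kI-A)y\|\le\alpha\|b\|.
\end{equation}

\begin{algorithm}[ht]
\caption{Block IFEAST with residual feedback}\label{alg:block}
\small
\medskip
\textbf{Start with:} a tolerance $\alpha$, an iteration count $T$, a search block $X_0\in\C^{n\times m_0}$ with $\|X_0\|=1$, and an empty block $Z_0$ of locked vectors.

\medskip
\textbf{For each} search iteration $t=0,\dots,T-1$:
\begin{enumerate}
\item Solve with the right hand sides $X_t$ and $Z_t$. Let $W_t$ consist of the blocks
\[
Q(X_t),\qquad S_k(X_t),\quad Y_k(Z_t),\quad S_k(Z_t)\quad(1\le k\le n_c),
\]
placed side by side.
\item Let $U_t$ hold the left singular vectors of $(I-Z_tZ_t^*)W_t$ whose singular values exceed $\alpha^{1/2}$. Solve with the right hand side $U_t$. Form $Z_{t+1}$ by appending to $Z_t$ an orthonormal basis for the range of $(I-Z_tZ_t^*)Q(U_t)$.
\item Put $W_t^\perp=(I-Z_{t+1}Z_{t+1}^*)W_t$. Draw a Gaussian matrix $G_t$ with $m_0$ columns, and set
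\[
X_{t+1}=W_t^\perp G_t/\|W_t^\perp G_t\|\qquad(X_{t+1}=0\text{ if }W_t^\perp G_t=0).
\]
\end{enumerate}
Let $V_0$ be an orthonormal basis for the range of $Q(Z_T)$.

\medskip
\textbf{For each} refinement iteration $i=0,1,\dots$:
\begin{enumerate}
\setcounter{enumi}{3}
\item Form $H_i=V_i^*AV_i$ and $R_i=AV_i-V_iH_i$.
\item For each $k$, solve $(z_kI-A)D_k\approx R_i(z_kI-H_i)^{-1}$.
\item Let $V_{i+1}$ be an orthonormal basis for the range of $\sum_k\omega_k\bigl(V_i(z_kI-H_i)^{-1}+D_k\bigr)$.
\end{enumerate}
\end{algorithm}

The tolerance will depend on a single number $K\ge2$ such that
\begin{equation}\label{eq:K}
m_0\le K,\qquad n_c\le K,\qquad \|(z_kI-A)^{-1}\|\le K,\qquad |z_k-z_l|^{-1}\le K\quad(k\ne l).
\end{equation}
The quality of the start is measured by
\[
\mu=\min\{\|v^*X_0\|:\ v^*P=v^*,\ \|v\|=1\}.
\]
This is positive exactly when $PX_0$ has rank $m$, a condition that exact FEAST also needs.

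\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $A\in\C^{n\times n}$ be arbitrary, let $1\le m<m_0$ and $\mu>0$, and assume \eqref{eq:scale}, \eqref{eq:K} and
\begin{equation}\label{eq:hyp}
\|F-P\|\le\alpha\le K^{-C_0}.
\end{equation}
Run Algorithm~\ref{alg:block} with any solver that satisfies \eqref{eq:tol}.
\begin{enumerate}
\item[(i)] The block $Z_t$ never has more than $m$ columns. With probability at least $1-\alpha^{(T-2)/5}/\mu$, the block $Z_T$ has exactly $m$ columns.
\item[(ii)] Whenever $Z_T$ has $m$ columns, the refinement is well defined, each $V_i$ has $m$ columns, and
\[
\|(I-P)V_i\|\le\alpha^{(i+1)/2},\qquad \|AV_i-V_iH_i\|\le\alpha^{i/2}.
\]
\end{enumerate}
\end{theorem}

The start affects the number of iterations, through $\log(1/\mu)$, but it does not affect the tolerance. Neither $n$ nor $\|A\|$ appears. The number $m$ is an output, and the final subspace has no surplus directions that could produce spurious Ritz values.

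Condition \eqref{eq:hyp} can be met whenever the contour is a circle that avoids the spectrum. Suppose that the resolvent is bounded by $\kappa\ge1$ on the unit circle. It is then bounded by $2\kappa$ within distance $1/(2\kappa)$ of the circle, so the trapezoidal rule has error $O(\kappa e^{-cn_c/\kappa})$ with an absolute constant $c>0$ \cite{TW}. We may take $K=\max(m_0,n_c,\kappa)$. Hence \eqref{eq:hyp} holds with $n_c=O(\kappa\log(\kappa m_0))$ and $\log(1/\alpha)=O(\log(\kappa m_0))$.

\subsection{Cost, Preconditioning and Generalized Problems}

Each iteration uses at most $2n_cm_0$ solves, in at most two parallel batches, together with dense operations on $O(n_cm_0)$ vectors. The parallelism of FEAST over nodes and right hand sides is thus retained.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:main}, let $X_0$ be a normalized Gaussian matrix, and let $0<\epsilon,\delta<1$. Then
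\[
O\Bigl(1+\frac{\log(n/(\epsilon\delta))}{\log(1/\alpha)}\Bigr)
\]
iterations give, with probability at least $1-\delta$, an orthonormal $V\in\C^{n\times m}$ for which both errors in (ii) are at most $\epsilon$. Suppose that the solver is built by restarting a routine that halves the residual of any right hand side. Then the whole computation calls that routine
\begin{equation}\label{eq:cost}
O\Bigl(n_cm_0\log\frac{n}{\alpha\epsilon\delta}\Bigr)
\end{equation}
times. Both implied constants are absolute.
\end{corollary}

\begin{proof}
Let $X_0=G/\|G\|$, and let the orthonormal rows of $E$ span the row space of $P$. Then $1/\mu=\|G\|\,\|(EG)^\dagger\|$. Formula \eqref{eq:wishart} below and the Cauchy--Schwarz inequality give $\E(1/\mu)\le m_0\sqrt n\le\sqrt n/\alpha$. Choose $T$ and $i$ so that $\sqrt n\,\alpha^{(T-7)/5}\le\delta$ and $\alpha^{i/2}\le\epsilon$. Each solve takes $\lceil\log_2(1/\alpha)\rceil$ calls.
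\end{proof}

The count \eqref{eq:cost} has the same order as the cost of solving the systems of \emph{one} FEAST iteration to accuracy $\alpha\epsilon\delta/n$. For comparison, one can make ordinary IFEAST safe by keeping its tolerance below the guaranteed size of the wanted component. With the same filter and routine, the initial stage then takes order $(\log n)^2/\log(1/\alpha)$ calls per system for large $n$. Feedback reduces this to order $\log n$.

Because the solver is arbitrary, any preconditioner may be used. Generalized problems need no further analysis.

\begin{corollary}\label{cor:pencil}
Let $B$ be nonsingular, and let the assumptions of Theorem~\ref{thm:main} hold for $AB^{-1}$. Suppose that the solver returns $y$ with $\|b-(z_kB-A)y\|\le\alpha\|b\|$. Then Algorithm~\ref{alg:block} can be run for $AB^{-1}$ without solving any system with $B$. Whenever $Z_T$ has $m$ columns, it produces blocks $\hat V_i$ such that $B\hat V_i$ is orthonormal and $\|A\hat V_i-B\hat V_iH_i\|\le\alpha^{i/2}$.
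\end{corollary}

\begin{proof}
We have $b-(z_kB-A)y=b-(z_kI-AB^{-1})By$. Thus $By$ is an admissible output for $AB^{-1}$, and its residual is computable. The only other use of $AB^{-1}$ is in Step~4. Each $V_i$ is a linear combination of outputs $By$. Forming the same combination of the vectors $y$ gives $\hat V_i$, with $V_i=B\hat V_i$ and $AB^{-1}V_i=A\hat V_i$.
\end{proof}

\section{Examples and Discussion}

Two examples, both analyzed exactly, show what happens when the residuals are discarded. In both, the nodes are nonzero and satisfy \eqref{eq:scale}.

\subsection{Example I: IFEAST with MINRES Can Stall}\label{sec:minres}

Let $A=\operatorname{diag}(0,\,2I_N,\,-2I_N)$ and $n=2N+1$, with wanted eigenvalue $0$. Assume that $\hat\rho(2)=\hat\rho(-2)\ne0$, as for the trapezoidal rule with an even number of nodes. For a unit vector, let $p_0,p_+,p_-$ be the squared norms of its components in the three eigenspaces.

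\begin{proposition}\label{prop:stall}
Run single-vector IFEAST with $0<\alpha<1/3$. Start MINRES from zero, and stop it as soon as \eqref{eq:rule} holds. If initially $p_\pm\ge1/3$ and $p_0=\nu$ with $0<\nu\le\alpha^2/8$, then $p_0\le2\nu$ after every iteration $t\le|\hat\rho(2)|/(64\nu)$.
\end{proposition}

\begin{proof}
Suppose that currently $p_\pm\ge1/6$ and $p_0\le2\nu$. The eigenvector residual $r$ satisfies $\|r\|^2\ge16p_+p_-\ge4/9$. Fix a node $z$. After one step the MINRES residual has norm $\|r\|/\|(zI-A)x\|\ge\|r\|/3$, so the solver has not stopped.

After two steps the solution is $\phi(A)x$, where the linear polynomial $\phi$ minimizes
\[
p_+|e(2)|^2+p_-|e(-2)|^2+p_0|e(0)|^2,\qquad e(\lambda)=1-(z-\lambda)\phi(\lambda).
\]
The trial polynomial with $e(\pm2)=0$ has $|e(0)|=4/|4-z^2|\le4/3$. The minimal residual is therefore at most $\frac43\sqrt{p_0}\le\alpha\|r\|$, and the solver stops. It also follows that the minimizer has $|e(0)|\le4/3$.

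Take $\phi(\pm2)$ as the unknowns, so that $\phi(0)$ is their mean. The normal equations are
\[
p_\pm(\bar z\mp2)\,e(\pm2)+\tfrac12p_0\bar z\,e(0)=0.
\]
They give $|e(\pm2)|\le4p_0$, and hence $|\phi(\pm2)-(z\mp2)^{-1}|\le4p_0$. Summing over the nodes, IFEAST applies a linear polynomial whose values at $0$ and $\pm2$ all lie within $8\nu$ of $\hat\rho(2)$.

Put $\eta=8\nu/|\hat\rho(2)|$. There is nothing to prove unless $\eta\le1/8$. After normalization, each weight changes by a factor of at most $((1+\eta)/(1-\eta))^2\le e^{4.1\eta}$. Over $t\le1/(8\eta)$ iterations the total factor is less than $2$, which closes the induction.
\end{proof}

For a random start, $p_\pm$ is close to $1/2$ and $\nu$ is of order $1/n$. With the quadrature and $\alpha$ fixed, IFEAST thus needs at least order $n$ iterations, although every solve meets its tolerance. On the same matrices, the factor $q$ in \eqref{eq:q} does not depend on $n$.

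\subsection{Example II: The Solutions Alone Do Not Suffice}

For a unit vector $u$, let $A=2(I-uu^*)$. A standard hiding argument shows that no way of combining inexact solutions can replace the information in the residuals.

\begin{proposition}
Consider a randomized method whose only access to $A$ is through the outputs $y$ of $N$ solves satisfying \eqref{eq:tol}, with $\alpha<1$. There are a vector $u$ and a solver such that the unit vector $x$ returned by the method satisfies $|u^*x|>\alpha/2$ with probability at most $(N+1)(1-\alpha^2/4)^{n-1}$.
\end{proposition}

\begin{proof}
The output $y=b/(z_k-2)$ has residual norm at most $2|u^*b|$. Let the solver return it whenever $|u^*b|\le\alpha\|b\|/2$, and solve exactly otherwise. Run the method with the answers $b/(z_k-2)$ throughout, and choose $u$ independently and uniformly on the unit sphere. Each of the $N$ queries, and the final output, violates this inequality with probability at most $(1-\alpha^2/4)^{n-1}$. If none does, the run coincides with the true one. Averaging over $u$ gives the claim.
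\end{proof}

\section{Conclusion}

An inexact solver can keep an eigenvector out of its solutions, but it cannot also keep it out of its residuals. Feeding the residuals back at random makes inexact FEAST globally convergent with a tolerance that is independent of the start. Under \eqref{eq:hyp}, the block algorithm matches the iteration bound of exact FEAST up to an absolute constant. This holds for non-Hermitian and generalized problems, and for any preconditioner with which the tolerance is met.

The theory has limits. We have not optimized $C_0$, and we report no numerical experiments. Theorem~\ref{thm:main} needs a filter that separates the wanted eigenvalues from all others, so it does not cover the use of a large $m_0$ to compensate for a crude quadrature. Finally, the residuals are assumed to be evaluated exactly, and a rounding error analysis remains to be done.

\appendix
\section{Convergence Bounds}\label{app}

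\subsection{A Single Vector}

We prove Theorem~\ref{thm:single}. Condition on the current vector $x$ and on the solver outputs, and write $s_k=S_k(x)$. A subscript $\perp$ denotes the component orthogonal to $u$. If $x_\perp=0$, all later solves are exact and the angle stays zero, so assume $x_\perp\ne0$.

The Rayleigh quotient minimizes the eigenvector residual, so \eqref{eq:rule} gives
\[
\|s_k\|\le\alpha\|(A-\lambda I)x\|\le\alpha\|A-\lambda I\|\,\|x_\perp\|.
\]
The feedback term has mean square norm $\tau^2\sum_k|\omega_k|\|s_k\|^2$. By \eqref{eq:identity} and \eqref{eq:scale},
\begin{equation}\label{eq:out}
\E\|x^+_\perp\|\le\beta\|x_\perp\|,\qquad \beta=\gamma_2+\alpha(\kappa+\tau)\|A-\lambda I\|.
\end{equation}

The wanted component is $u^*x^+=a+\sigma g$, where $g$ is Gaussian, $a=u^*Q(x)$ and $\sigma^2=\tau^2\sum_k|\omega_k||u^*s_k|^2$. Put $M=\max(|a|,\sigma/2)$. Multiplying \eqref{eq:identity} by $u^*$ and using Cauchy--Schwarz gives
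\begin{equation}\label{eq:in}
\gamma_1|u^*x|\le|a|+\kappa\sum_k|\omega_k||u^*s_k|\le|a|+\kappa\sigma/\tau\le(1+2\kappa/\tau)M.
\end{equation}
In particular $M>0$, and $u^*x^+\ne0$ almost surely.

Let $\zeta=\log(|a+\sigma g|/M)$. Since the phase of $g$ is uniform,
\[
\zeta=\log\frac{\max(|a|,\sigma|g|)}{M}+\log|1+\varrho e^{i\varphi}|,
\]
where $\varrho\in[0,1]$ is determined by $|g|$, and $\varphi$ is uniform and independent of $|g|$. The second term has mean zero and second moment at most $\sum_{j\ge1}1/(2j^2)$. The first is bounded in modulus by $|\log(2|g|)|$. Its mean is nonnegative, because $\E\log|g|=-0.288\ldots>-\log2$. Thus $\E\zeta\ge0$, and $\E\zeta^2$ is bounded by an absolute constant.

By \eqref{eq:in},
\[
\tan\theta_{t+1}\le\frac{1+2\kappa/\tau}{\gamma_1}\,\frac{\|x_\perp^+\|}{\|x_\perp\|}\,e^{-\zeta}\tan\theta_t .
\]
Taking logarithms and applying Jensen's inequality to \eqref{eq:out} proves the bound in expectation.

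For the almost sure bound, the running product of the factors $\|x^+_\perp\|/(\beta\|x_\perp\|)$ is a nonnegative supermartingale, so it is almost surely bounded. By the strong law for martingale differences with bounded second moments, the averages of the successive values of $\zeta$ have a nonnegative lower limit. This proves the second assertion. \qed

\subsection{Locking}

The rest of the appendix proves Theorem~\ref{thm:main}. We write $a\lesssim b$ if $a\le K^Cb$ for an absolute constant $C$. Taking $C_0$ large allows us to conclude from $a\lesssim\alpha^xb$ that $a\le\alpha^yb$, for fixed exponents $y<x$. We use this for finitely many estimates, and none of their constants depends on the iteration number.

Put $\Pb=I-P$. By \eqref{eq:scale}, \eqref{eq:K} and \eqref{eq:hyp}, we have $\sum_k\|F_k\|\le K$ and $\|P\|,\|\Pb\|\lesssim1$. If $X$ has at most $m_0$ columns, then \eqref{eq:tol} and \eqref{eq:identity} give
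\begin{equation}\label{eq:basic}
\|S_k(X)\|\le\alpha\|X\|_F\lesssim\alpha\|X\|,\qquad \|Q(X)-PX\|\lesssim\alpha\|X\|.
\end{equation}

\begin{lemma}\label{lem:lock}
For every outcome of the random draws, $Z_t$ has at most $m$ columns, and each column $z$ satisfies $\|\Pb z\|\le\alpha^{3/4}$. Moreover, $\|W_t\|\lesssim1$ and $\|W_t^\perp\|\le2\alpha^{1/2}$.
\end{lemma}

\begin{proof}
The claim about $Z_0$ is vacuous. Assume it for $Z=Z_t$, so that $\|\Pb Z\|\lesssim\alpha^{3/4}$. We have $Y_k(Z)=(z_kI-A)^{-1}(Z-S_k(Z))$, and $\Pb$ commutes with the resolvent. Together with \eqref{eq:basic}, this gives $\|W_t\|\lesssim1$ and $\|\Pb W_t\|\lesssim\alpha^{3/4}$. The matrix $W'=(I-ZZ^*)W_t$ therefore satisfies
\begin{equation}\label{eq:Wprime}
\|\Pb W'\|\lesssim\alpha^{3/4}.
\end{equation}

The block $U=U_t$ is $W'$ times a matrix of norm at most $\alpha^{-1/2}$, so $\|\Pb U\|\lesssim\alpha^{1/4}$. The columns of $[Z\ U]$ are orthonormal and $\|\Pb[Z\ U]\|<1$. Hence $P$ is injective on their span, and there are at most $m$ of them.

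We may now apply \eqref{eq:basic} to $U$. It gives
\[
\|\Pb Q(U)\|\lesssim\alpha,\qquad \|Q(U)-U\|\lesssim\alpha^{1/4},\qquad \|Z^*Q(U)\|\lesssim\alpha^{1/4}.
\]
The block $U'=(I-ZZ^*)Q(U)$ thus has smallest singular value at least $1/2$, and
\[
\|\Pb U'\|\le\|\Pb Q(U)\|+\|\Pb Z\|\,\|Z^*Q(U)\|\lesssim\alpha.
\]
Each new column $z$ satisfies $\|\Pb z\|\lesssim\alpha$, and so $\|\Pb z\|\le\alpha^{3/4}$. This closes the induction.

The range of $Z_{t+1}$ contains those of $Z$ and $Q(U)$. Therefore
\[
\|W_t^\perp\|\le\|(I-UU^*)W'\|+\|(U-Q(U))U^*W'\|.
\]
The first term is at most $\alpha^{1/2}$. In the second, write $U-Q(U)=\Pb U+(PU-Q(U))$. We have $UU^*W'=W'J$, where $J$ is the orthogonal projector onto the corresponding right singular vectors. By \eqref{eq:Wprime} and \eqref{eq:basic}, the second term is $\lesssim\alpha^{3/4}$, and hence at most $\alpha^{1/2}$.
\end{proof}

\subsection{No Eigenvalue Is Missed}

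We need a measure of size that the solver cannot destroy. Fix a unit vector $v$ with $v^*P=v^*$. Put $\Psi=I-F$ and $F_0=I$. For any block $X$, define the seminorm
\begin{equation}
|X|_v=\sup_{j\ge0}\ \max_{0\le k\le n_c}\ 2^j\|v^*\Psi^jF_kX\|.
\end{equation}
Sums over $k$ continue to run from $1$ to $n_c$.

\begin{lemma}\label{lem:norm}
For all matrices $X$ and $L$ of compatible sizes,
\begin{gather}
\|v^*X\|\le|X|_v\le K\|X\|,\qquad |XL|_v\le|X|_v\|L\|,\qquad |F_lX|_v\le K^2|X|_v,\label{eq:n1}\\
|X|_v=\max\Bigl(\max_{0\le k\le n_c}\|v^*F_kX\|,\ 2|\Psi X|_v\Bigr).\label{eq:n2}
\end{gather}
\end{lemma}

\begin{proof}
The matrices $P$, $\Psi$ and $F_k$ commute. Since $v^*\Psi^j=v^*(P-F)^j$ has norm at most $\alpha^j\le2^{-j}$, the first pair of inequalities holds. The bound for $XL$ is immediate. Separating the terms with $j=0$ gives \eqref{eq:n2}.

For distinct $k,l\ge1$, the resolvent identity and the definition of $\Psi$ give
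\[
F_kF_l=\frac{\omega_lF_k-\omega_kF_l}{z_l-z_k},\qquad F_l^2=F_l-\Psi F_l-\sum_{k\ne l}F_kF_l.
\]
Thus $2^j\|v^*\Psi^jF_kF_lX\|$ is at most $K|X|_v$ when $k\ne l$, including $k=0$. When $k=l$ it is at most $(\frac32+K(n_c-1))|X|_v\le K^2|X|_v$.
\end{proof}

The vector $v$ will be chosen after all the random draws, so the compression in Step~3 has to be controlled for all $v$ at once. Recall that a $d\times m_0$ Gaussian matrix $\Gamma$ with $d<m_0$ satisfies
\begin{equation}\label{eq:wishart}
\E\|\Gamma^\dagger\|_F^2=d/(m_0-d).
\end{equation}
Indeed, each diagonal entry of $(\Gamma\Gamma^*)^{-1}$ is the reciprocal of the squared distance from one row to the span of the others. That squared distance is a gamma variable of shape $m_0-d+1$.

Let $\E_t$ denote expectation conditional on everything computed before $G_t$ is drawn.

\begin{lemma}\label{lem:compress}
There are random variables $\ell_t\ge0$, determined by $W_t^\perp$ and $G_t$, such that $\E_t\ell_t\lesssim\alpha^{1/2}$ and, almost surely,
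\[
|W_t^\perp|_v\le\ell_t|X_{t+1}|_v\qquad\text{for all unit $v$ with }v^*P=v^*.
\]
\end{lemma}

\begin{proof}
If $PW_t^\perp=0$, take $\ell_t=0$. Otherwise let the orthonormal rows of $E$ span the row space of $PW_t^\perp$, which has dimension $d\le m<m_0$. Conditionally, $EG_t$ is a $d\times m_0$ Gaussian matrix, so it has full row rank almost surely.

Every row vector $v^*\Psi^jF_kW_t^\perp$ has the form $cE$, and $\|cE\|\le\|(EG_t)^\dagger\|\,\|cEG_t\|$. We may therefore take
\[
\ell_t=\|(EG_t)^\dagger\|\,\|W_t^\perp G_t\|.
\]
By Cauchy--Schwarz and \eqref{eq:wishart}, $\E_t\ell_t\le m_0\|W_t^\perp\|_F$. Since $W_t^\perp$ has at most $4K^2$ columns, Lemma~\ref{lem:lock} gives $\E_t\ell_t\lesssim\alpha^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The upper bound on the number of columns is in Lemma~\ref{lem:lock}. Suppose that $Z_T$ has fewer than $m$ columns. Then there is a unit vector $v$ with $v^*P=v^*$ and $v^*Z_T=0$. Locked vectors are never changed, so $v^*Z_t=0$ for every $t\le T$. Put
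\[
a_t=|X_t|_v,\qquad b_t=|Z_t|_v,\qquad w_t=|W_t^\perp|_v.
\]
We bound $a_t$ and $b_t$ in terms of $a_{t+1}$ and $b_{t+1}$.

Any block $M$ of $W_t$ is the sum of $Z_{t+1}Z_{t+1}^*M$ and the corresponding block of $W_t^\perp$. Hence
\begin{equation}\label{eq:split}
|M|_v\le\|M\|\,b_{t+1}+w_t,\qquad \|v^*M\|\le w_t.
\end{equation}
In particular, by \eqref{eq:basic},
\begin{equation}\label{eq:Sbound}
|S_k(X_t)|_v+|S_k(Z_t)|_v\lesssim\alpha b_{t+1}+w_t.
\end{equation}

\emph{The search block.} We have $X_t=\Psi X_t+FX_t$, and $|\Psi X_t|_v\le a_t/2$ by \eqref{eq:n2}. Therefore \eqref{eq:identity} and \eqref{eq:n1} give
\begin{equation}\label{eq:a}
a_t\le2|FX_t|_v\le2|Q(X_t)|_v+2K^2\sum_k|S_k(X_t)|_v\lesssim b_{t+1}+w_t.
\end{equation}

\emph{The locked block.} We estimate the terms in \eqref{eq:n2}. The term $k=0$ vanishes. For $k\ge1$, \eqref{eq:identity}, \eqref{eq:split} and \eqref{eq:Sbound} give
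\[
\|v^*F_kZ_t\|\le|\omega_k|\,\|v^*Y_k(Z_t)\|+|S_k(Z_t)|_v\lesssim\alpha b_{t+1}+w_t.
\]
For the remaining term, write
\[
\Psi Z_t=D-\sum_kF_kS_k(Z_t),\qquad D=Z_t-Q(Z_t).
\]
Lemma~\ref{lem:lock} and \eqref{eq:basic} give $\|D\|\lesssim\alpha^{3/4}$. The part of $D$ orthogonal to $Z_{t+1}$ is a combination of blocks of $W_t^\perp$ with coefficients $-\omega_k$. Thus $|D|_v\le\|D\|\,b_{t+1}+w_t$. Using \eqref{eq:n1} and \eqref{eq:Sbound} for the sum, we obtain
\begin{equation}\label{eq:b}
b_t\lesssim\alpha^{3/4}b_{t+1}+w_t.
\end{equation}

\emph{The backward recursion.} Let $\Phi_t=\alpha^{1/4}a_t+b_t$. By \eqref{eq:a}, \eqref{eq:b} and Lemma~\ref{lem:compress}, there is an absolute constant $C$ such that
\[
\Phi_t\le K^C\bigl(\alpha^{1/4}b_{t+1}+\ell_ta_{t+1}\bigr)\le f_t\Phi_{t+1},\qquad f_t=K^C\bigl(\alpha^{1/4}+\alpha^{-1/4}\ell_t\bigr).
\]
By \eqref{eq:n1}, $\Phi_0\ge\alpha^{1/4}\mu$ and $\Phi_T\le2K$. If $Z_T$ has fewer than $m$ columns, it follows that
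\[
f_0f_1\cdots f_{T-1}\ge\alpha^{1/4}\mu/(2K).
\]

The factors $f_t$ are defined on every run and do not involve $v$. They satisfy $\E_tf_t\lesssim\alpha^{1/4}$, and hence $\E_tf_t\le\alpha^{1/5}$. By successive conditioning, their product has expectation at most $\alpha^{T/5}$. Markov's inequality bounds the probability of the last display by
\[
2K\alpha^{T/5-1/4}/\mu\le\alpha^{(T-2)/5}/\mu.\qedhere
\]
\end{proof}

\subsection{Refinement}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
To avoid any dependence on $\|A\|$, we measure the error of a block by
\[
e(V)=\|\Pb V\|+\|A\Pb V\|.
\]
Since $AF_k=z_kF_k-\omega_kI$, we have $\sum_k\|AF_k\|\lesssim1$. The identity $AP=AFP+AP(P-F)$ then gives $\|AP\|\lesssim1$.

By Lemma~\ref{lem:lock} and \eqref{eq:basic}, $\|Q(Z_T)-Z_T\|\lesssim\alpha^{3/4}$, so $Q(Z_T)$ has smallest singular value at least $1/2$. Also
\[
\Pb Q(Z_T)=F\Pb Z_T-\sum_kF_k\Pb S_k(Z_T).
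\]
It follows that $e(V_0)\lesssim\alpha^{3/4}$, and so $e(V_0)\le\alpha^{1/2}$.

Now suppose that $V=V_i$ has $m$ orthonormal columns and that $e=e(V)\le\alpha^{1/2}$. The singular values of $PV$ lie in $[1/2,2]$, so its columns form a basis for the range of $P$. Hence $APV=PVM$ for an $m\times m$ matrix $M$. The formulas
\[
M=(PV)^\dagger APV,\qquad (z_kI-M)^{-1}=(PV)^\dagger(z_kI-A)^{-1}PV
\]
show that both of these matrices have norm $\lesssim1$.

The matrix $AV-VM=A\Pb V-\Pb VM$ has norm $\lesssim e$. Multiplying it by $V^*$ and by $I-VV^*$ gives
\begin{equation}\label{eq:res}
\|H_i-M\|\lesssim e,\qquad \|R_i\|\lesssim e.
\end{equation}
By a Neumann series, $z_kI-H_i$ is invertible and its inverse has norm $\lesssim1$.

As an approximate solution of $(z_kI-A)Y=V$, the block $V(z_kI-H_i)^{-1}$ has residual $R_i(z_kI-H_i)^{-1}$. Adding $D_k$ leaves a residual $S_k$ with $\|S_k\|\lesssim\alpha e$. The block formed in Step~6 is therefore $Q=FV-\sum_kF_kS_k$. It satisfies $\|Q-V\|\lesssim\alpha^{1/2}$, so its smallest singular value is at least $1/2$. Finally,
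\[
\Pb Q=(F-P)\Pb V-\sum_kF_k\Pb S_k.
\]
Since $A$ commutes with $F-P$, this gives $e(V_{i+1})\le2e(Q)\lesssim\alpha e$. Hence $e(V_{i+1})\le\alpha^{1/2}e$.

By induction, $e(V_i)\le\alpha^{(i+1)/2}$. Then \eqref{eq:res} gives $\|R_i\|\le\alpha^{i/2}$.
\end{proof}

\end{document}
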